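# What Action Marginals Reveal When the Prior Varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent faces the same finite decision problem, and observes the same Blackwell experiment, in markets with different priors. An analyst knows each market's prior and action frequencies. He does not know the agent's utility, her experiment, or how her actions covary with the state. We characterize observational equivalence within a generic class of utility functions when the priors are dense in the simplex. The marginals determine the joint distribution of actions and states at almost every prior. If, in addition, no action is dominant and no signal rules out a state, they determine both the best-response correspondence and the experiment. No parametric or tail restriction is placed on the experiment. With two states and two actions we give explicit formulas, and we show that priors bounded away from certainty need not suffice.

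## 1 Introduction

Information design lets an analyst interpret choices without specifying what the agent knew when she made them (Bergemann and Morris, 2016). Its conditions concern the joint distribution of actions and states, which is rarely observed. Doval and Eilat (2023) therefore ask when a prior and a marginal distribution of actions are consistent with *some* information, given the agent's utility. Such a test leaves open what the agent knows, whether the postulated utility is hers, and how often she takes the right action.

Analysts often have many pairs of marginals. A physician reads the same kind of scan for populations in which a disease is more or less prevalent. Prevalence and treatment rates may both be recorded even if no patient's treatment can be linked to her condition. Can variation in the prior replace the missing link?

If behavior conditional on the state were fixed, a regression of treatment rates on prevalence would recover it. A Bayesian agent, however, responds to the prior, so each market brings a new unknown joint distribution. Moreover, a low treatment rate may reflect either reluctance to treat or unconvincing evidence.

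In this paper, we show that both difficulties can be overcome. We assume that the agent knows each market's prior, that her utility and experiment are the same in all markets, and that the observed priors are dense in the simplex. Utility is restricted to a class that omits only a null set of payoff matrices. Theorem 1 describes exactly when two such models generate the same marginals, for any finite numbers of states and actions. Equivalent models have the same state-dependent choices, up to tie-breaking. When no action is dominant and no signal rules out a state, they also have the same best responses and the same experiment.

The proof has two parts. First, an integral transform of the data factors into a term that depends only on the experiment and a term that depends only on utility. Second, this factorization is unique. Most of the work lies in the second part, because both factors are unknown.

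Section 3.1 gives explicit formulas for two states and two actions. Section 3.2 shows that extreme priors cannot in general be dispensed with, and treats growing finite sets of markets. Section 4 applies the results to comparisons between agents and to chains of players.

**Related literature.** The closest papers are Doval and Eilat (2023), its successor Doval, Eilat, Liu, and Zhou (2025), and Rehbeck (2023). They characterize when unconditional choices are consistent with information. We study the same kind of data across priors and obtain point identification. Our proofs do not use their characterizations. Bergemann, Brooks, and Morris (2022) hold latent information fixed across environments to bound counterfactuals. Gualdani and Sinha (2024) partially identify preferences under unknown information.

Other work reaches identification with different data. Lu (2016, 2019) observes choices from rich families of menus, whereas we use one menu. Whitmeyer (2024) recovers best-response regions from rankings of experiments. Kristensen and Zhu (2026) use payoff and cost shifters in a model with Shannon information costs. Caplin and Martin (2015) and Caplin, Martin, and Marx (2023) start from state-dependent choice data. Simoiu, Corbett-Davies, and Goel (2017) and Chan, Gentzkow, and Yu (2022) separate thresholds from information using outcome data. The use of base-rate variation goes back to Goodman (1953) and Hui and Walter (1980), who keep conditional probabilities constant across populations.

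Finally, several of our tools are classical. The experiment's factor is its Hellinger transform (Torgersen, 1991). The utility's factor is a Dirichlet average (Carlson, 1977), continued analytically as in Gelfand and Shilov (1964). Eliminating a common factor by cross-multiplication is standard in blind deconvolution (Xu, Liu, Tong, and Kailath, 1995).

## 2 Model

**Decision problem:** The sets of states $\Theta$ and actions $A$ are finite, with $n=|\Theta|\ge2$. Action $a$ has payoff vector $u_a=u(a,\cdot)$. For nonzero $z\in\mathbb R^\Theta_+$, let
$$a_u^*(z)=\arg\max_{a\in A}u_a\cdot z .$$
We write $|z|=\sum_\theta z_\theta$, use $\circ$ for the coordinatewise product, and let $\delta_\theta$ be the belief that is certain of $\theta$.

**Definition 1 (Regular utility).** The utility $u$ is *regular* if:

- **(R1)** $u(a,\theta)\ne u(b,\theta)$ for all $\theta$ and all $a\ne b$.
- **(R2)** For every belief $p$, with support $S$, and every $a\in a_u^*(p)$, the restrictions to $S$ of the vectors $u_a-u_b$, $b\in a_u^*(p)\setminus\{a\}$, are linearly independent.

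Condition (R2) is the usual nondegeneracy condition for best responses (von Stengel, 2002). Both conditions hold if, for each $a$, all square minors of the matrix with rows $u_a-u_b$, $b\ne a$, are nonzero. Hence almost every utility is regular.

A set $S\subseteq\Theta$ is *trivial* if the same action is optimal in all its states. Thus $\Theta$ is nontrivial exactly when no action is dominant.

**Experiments:** Following Blackwell (1951), we label each signal by its normalized vector of likelihoods. An *experiment* is then a measure $\lambda$ on $\Delta(\Theta)$ with $\int x_\theta\,\lambda(dx)=1$ for all $\theta$. In state $\theta$, the signal has distribution $x_\theta\lambda(dx)$. Every information structure is Blackwell equivalent to exactly one such $\lambda$. Under prior $\mu$, signal $x$ induces a posterior proportional to $\mu\circ x$.

A signal is *conclusive* if its support is trivial, and *inconclusive* otherwise. After a conclusive signal, the agent knows which action is best.

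**Marginals across priors:** A *data set* is a map $\mu\mapsto\nu(\cdot|\mu)\in\Delta(A)$ on a set $\mathcal M$ of full-support priors.

**Definition 2 (Rationalization).** The pair $(u,\lambda)$ *generates* the joint distribution $\pi$ at a full-support prior $\mu$ if
$$\pi(a,\theta)=\mu_\theta\int x_\theta\,\alpha(a|x)\,\lambda(dx)$$
for some decision rule $\alpha$ with $\alpha(\cdot|x)$ supported on $a_u^*(\mu\circ x)$. It *rationalizes* the data set if, at each $\mu\in\mathcal M$, it generates a joint distribution with action marginal $\nu(\cdot|\mu)$.

Ties may be broken differently in different markets. For a single prior and a given $u$, the existence of a rationalizing $\lambda$ is the BCE-consistency of Doval and Eilat (2023).

## 3 Single-agent case

Theorem 1 describes all regular rationalizations of a data set.

**Theorem 1 (Identification).** *Let $\mathcal M$ be dense in $\Delta(\Theta)$, let $u$ and $u'$ be regular, and suppose $(u,\lambda)$ rationalizes the data set. Then $(u',\lambda')$ rationalizes it if and only if:*

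1. *$u$ and $u'$ have the same optimal action in each state;*
2. *$\lambda$ and $\lambda'$ coincide on the set of inconclusive signals;*
3. *$a_u^*=a_{u'}^*$ on $\Delta(S)$ for every $S$ such that $\lambda\{x:x_\theta>0\text{ for all }\theta\in S\}>0$.*

*In that case the two pairs generate the same joint distributions at every full-support prior. At almost every prior there is only one such distribution.*

The proof is in Appendix A. In words, the data miss only what never affects behavior. They say nothing about further information carried by signals that already settle the decision, or about best responses on faces of the simplex that posteriors never reach. Since every experiment has total mass $n$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that no action is dominant under $u$ and that $\lambda$-almost every signal has full support. Then every regular rationalization has $\lambda'=\lambda$ and $a^*_{u'}=a^*_u$.*

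We now review the main steps of the proof. Let $K_a(z)=|z|\,\mathbf 1\{a\in a_u^*(z)\}$, with $K_a(0)=0$. Apart from ties,
$$\nu(a|\mu)=\int K_a(\mu\circ x)\,\lambda(dx).\tag{1}$$
The prior enters twice. It changes which action follows a signal, and it changes how often that signal occurs.

Suppose priors are weighted by $\prod_\theta\mu_\theta^{-s_\theta-1}$, where $\sum_\theta s_\theta=1$. A change of variables in (1) shows that posteriors receive the same weights, multiplied by
$$H(s)=\int\prod_\theta x_\theta^{s_\theta}\,\lambda(dx).$$
These weights are not integrable, so the appendix first smooths and differentiates the data. The result has the form
$$\text{transform of }\nu(a|\cdot)\;=\;H(s)\,\widehat k_a(s),$$
where $\widehat k_a$ depends only on utility.

To separate the factors, we work outward from the edges of the simplex. On an edge, $H$ is positive for real $s$, so a real zero of the transform belongs to utility. It locates an indifference belief. Away from the edges, we use the fact that ratios across actions do not involve $H$. These ratios extend analytically to values of $s$ at which $H$ may be infinite. At integer values, they relate the moments of a best-response region that misses an edge to the indifference hyperplanes that cross it. This determines the regions, one face at a time. Dividing by $\widehat k_a$ then gives $H$, and hence the experiment.

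**Remark 1 (Scope).** Some restriction on utility is needed, because an indifferent agent can produce any data. Regularity may be stronger than necessary. Condition (R1) excludes matching problems with three or more actions and zero–one payoffs, and we leave that case open. The theorem also does not cover an agent whose experiment responds to the prior.

### 3.1 Two states and two actions

Let the states be $0$ and $1$, and let $\mu$ be the probability of state $1$. The agent *acts* when her posterior exceeds a threshold $t\in(0,1)$. Let $\nu(\mu)$ be the frequency with which she acts, observed for all $\mu\in(0,1)$. For $r\in(0,1)$, define
$$\Phi(r)=\int_0^1\frac{\nu(\mu)-\mu}{\mu^{2-r}(1-\mu)^{1+r}}\,d\mu .$$

**Proposition 1.** *For every experiment, this integral converges absolutely and*
$$\Phi(r)=(r-t)\,\frac{t^{r-1}(1-t)^{-r}}{r(1-r)}\int x_1^{1-r}x_0^{r}\,\lambda(dx).\tag{2}$$
*Unless the experiment is fully revealing, $t$ is the unique root of $\Phi$. Moreover, at prior $\mu$,*
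$$\pi(\mathrm{act},1)=t\,\nu(\mu)+t(1-t)\,\mu^{1-t}(1-\mu)^{t}\int_0^\mu\frac{\nu(y)}{y^{2-t}(1-y)^{1+t}}\,dy.\tag{3}$$

The difference $\nu(\mu)-\mu$ is the physician's treatment rate in excess of prevalence. Her threshold is the one exponent at which a weighted integral of this excess vanishes, whatever her imperfect information may be. Equation (3) then gives the share of patients who are both sick and treated.

### 3.2 How much variation is needed?

Theorem 1 uses priors close to the boundary of the simplex. The next result shows that this requirement cannot simply be dropped.

**Proposition 2.** *In the setting of Section 3.1, let the signal be the state plus standard normal noise. Suppose data are observed only on a compact interval $[\mu_L,\mu_R]\subset(0,1)$. Then every threshold close enough to $t$ rationalizes the data together with some experiment.*

Finite data sets nevertheless approach point identification as the priors fill the simplex.

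**Corollary 2.** *Let $(u,\lambda)$ be as in Corollary 1, with $\mathcal M=\{\mu^1,\mu^2,\dots\}$. Let $U$ be a compact set of regular utilities. Suppose $(u^j,\lambda^j)$, with $u^j\in U$, generates action marginals within $\eta_j$ of the data at $\mu^1,\dots,\mu^j$, where $\eta_j\to0$. Then $\lambda^j\to\lambda$ weakly, and every limit point of $(u^j)$ has best-response correspondence $a_u^*$.*

## 4 Applications

### 4.1 Is it taste or information?

Consider several agents whose payoffs depend on their own action and a common state. Suppose each satisfies the assumptions of Corollary 1. Their individual marginals then reveal whether their best responses differ and whether their experiments are Blackwell ranked. In particular, a single public experiment, together with some regular utilities, rationalizes all their marginals if and only if their true experiments are equivalent. The analyst needs no prior knowledge of the utilities to run this test.

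In the binary setting, something survives even if agents are pooled. Suppose a population contains finitely many types $(t_i,\lambda_i)$, none fully informed, in proportions independent of the market and the state. By (2), the pooled data satisfy
$$\Phi(r)=\sum_i\omega_i(r)(r-t_i),$$
with continuous weights $\omega_i>0$. Thus $\Phi$ has a root, and every root is a weighted average of the thresholds. If two populations have different roots, then differences in information alone cannot explain their behavior.

### 4.2 Chains of players

Consider a sequential, binary version of the ring networks in Doval and Eilat (2023). Set $a_0=\theta$. Player $i\ge1$ observes an experiment $\lambda_i$ about $a_{i-1}$. Conditional on $a_{i-1}$, her signal is independent of everything earlier. She chooses $a_i=1$ when her posterior that $a_{i-1}=1$ exceeds $t_i\in(0,1)$. The analyst sees each player's frequency $\nu_i(\mu)$ of action $1$ for every $\mu\in(0,1)$.

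**Corollary 3.** *Among such chains with atomless experiments, the individual marginals identify every $t_i$, every $\lambda_i$, and the joint distribution of the state and all actions.*

*Proof.* Player $i$'s prior about her predecessor is $\nu_{i-1}(\mu)$, where $\nu_0(\mu)=\mu$. With an atomless experiment, (1) is continuous in the prior and runs from $0$ to $1$. By induction, the range of $\nu_{i-1}$ contains $(0,1)$. Corollary 1, applied to the pairs $(\nu_{i-1}(\mu),\nu_i(\mu))$, identifies $(t_i,\lambda_i)$. These determine the transition probabilities of the chain. ∎

## A Omitted proofs

### A.1 Preliminaries

All utilities below are regular. Restricting a regular utility to a subset of states preserves regularity.

We identify $\mathbb R^S_+$ with the vectors in $\mathbb R_+^\Theta$ that vanish outside $S$, and write $f|_S$ for restriction to this set. The relative interiors of $\mathbb R^S_+$ and $\Delta(S)$ are $\mathbb R^S_{++}$ and $\Delta^\circ(S)$. We use multi-index notation, with $0\in\mathbb N$ and $\partial_S=\prod_{\theta\in S}\partial_\theta$. An action is *active on $S$* if it is optimal somewhere on $\Delta(S)$. For homogeneous functions, "near a face" refers to a neighborhood of that face in the simplex.

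**Lemma 1.** *Let $p\in\Delta(T)$ and $\emptyset\ne B\subseteq a_u^*(p)$. There are points $z\in\mathbb R^T_{++}$ arbitrarily close to $p$ with $a_u^*(z)=B$.*

*Proof.* Let $S$ be the support of $p$, and fix $a\in B$. Add a small $\eta>0$ to each coordinate in $T\setminus S$. By (R2), an $O(\eta)$ change of the coordinates in $S$ makes $(u_a-u_b)\cdot z$ equal to $0$ for $b\in B$ and to $\eta$ for $b\in a_u^*(p)\setminus B$. All other actions remain suboptimal. ∎

**Smoothing.** For $\varepsilon\in(0,1)$, fix a smooth density $\beta$ supported in $[1-\varepsilon,1+\varepsilon]$, with mean $1$ and $\beta(1)>0$. Let $w$ have independent coordinates with this density, and set
$$k_a(z)=\mathbb E\,K_a(w\circ z).$$
Primes denote the corresponding objects for $(u',\lambda')$.

The values of $k_a$ near a face depend only on those of $K_a$ near that face. If $a_u^*(z)$ is a singleton, then $k_a=K_a$ near $z$ for small $\varepsilon$. By Lemma 1, each best-response region in $\Delta(T)$ is the closure of the open set on which that action is uniquely optimal. Therefore
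$$k_a|_T=k'_a|_T\ \text{ for all $a$ and all small }\varepsilon\quad\Longrightarrow\quad a_u^*=a_{u'}^*\ \text{ on }\Delta(T).\tag{4}$$

**Lemma 2.** *For any linear function $L$, the map $z\mapsto\mathbb E[L(w\circ z)\mathbf 1\{a\in a_u^*(w\circ z)\}]$ is smooth on $\mathbb R^\Theta_+\setminus\{0\}$, up to the boundary.*

*Proof.* Fix $z^0$ with support $S$, and condition on $w_{\Theta\setminus S}$. Write $w\circ z=(y,\eta)$, with $y\in\mathbb R^S$. For $z$ near $z^0$, the vector $\eta$ is uniformly small. The density of $y$ is smooth in $(y,z_S)$ and supported in a fixed compact subset of $\mathbb R^S_{++}$.

By a partition of unity, we may confine $y$ to a small neighborhood of a point $y^0$, where only actions in $a_u^*(y^0)$ can be optimal. If $a$ is not among them, the contribution is zero. Otherwise (R2) gives a linear map $Q$ such that
$$(u_a-u_b)\cdot(y,\eta)=(u_a-u_b)_S\cdot(y+Q\eta)\qquad\text{for all }b\in a_u^*(y^0).$$
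Take $y+Q\eta$ as the variable of integration. The domain becomes a fixed cone, and the compactly supported integrand is smooth in all parameters. ∎

**The transform.** For $|S|\ge2$ and an integer $\gamma$, let $\mathcal F_\gamma(S)$ be the smooth functions on $\mathbb R^S_+\setminus\{0\}$ that are homogeneous of degree $\gamma$. For $f\in\mathcal F_\gamma(S)$ and $s\in\mathbb C^S$ with $\sum_\theta s_\theta=\gamma$, define
$$\widehat f(s)=\int_{\Delta(S)}(-\partial)^mf(p)\prod_{\theta\in S}\frac{p_\theta^{m_\theta-s_\theta-1}}{\Gamma(m_\theta-s_\theta)}\,dp,\tag{5}$$
where $m\in\mathbb N^S$ satisfies $m_\theta>\operatorname{Re}s_\theta$ for all $\theta$. Here $dp$ is Lebesgue measure in any $|S|-1$ coordinates.

The integrand is homogeneous of degree $-|S|$. The substitution $p=z/|z|$ therefore turns (5) into the same integral over any *chart* $\{z\in\mathbb R^S_+:z_{\theta_0}=1\}$.

**Lemma 3.**

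- (a) *$\widehat f$ does not depend on $m$ and is entire on the hyperplane $\sum_\theta s_\theta=\gamma$.*
- (b) *For $c\in\mathbb R^S_{++}$, the transform of $f(c\circ\cdot)$ is $c^s\widehat f$. The transform of $z_\theta\partial_\theta f$ is $s_\theta\widehat f$.*
- (c) *If $T\subset S$, $|T|\ge2$, and $m\in\mathbb N^{S\setminus T}$, then $s_T\mapsto\widehat f(s_T,m)$ is the transform of $((-\partial)^mf)|_T$.*
- (d) *Suppose $f$ vanishes near $\{z_\theta=0\}$ for each $\theta\in R$. Then, for every $s$, one may take $m_\theta=0$ for $\theta\in R$ in (5). Hence $\widehat f\prod_{\theta\in R}\Gamma(-s_\theta)$ is entire.*
- (e) *Suppose $\widehat f\equiv0$. If $\gamma<|S|$, then $\partial_Sf\equiv0$. If $f$ vanishes near the whole boundary of $\Delta(S)$, then $f\equiv0$.*

*Proof.* (a) To compare $m_\theta+1$ with $m_\theta$, integrate by parts in $z_\theta$ in a chart with $\theta_0\ne\theta$. The boundary term at $0$ vanishes because $\operatorname{Re}(m_\theta-s_\theta)>0$. By homogeneity, the term at infinity is $O(z_\theta^{-\kappa})$, where $\kappa=\sum_{j\ne\theta}\operatorname{Re}(m_j-s_j)>0$. Each integral is holomorphic on its domain, and these domains exhaust the hyperplane.

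(b) Rescale the variables in a chart and use homogeneity. Then differentiate in $c_\theta$ at $c=(1,\dots,1)$.

(c) Remove one coordinate $j$ at a time. If $s_j=l\in\mathbb N$, use $l+1$ derivatives in $z_j$ in (5), so that the weight in $z_j$ is $1$. Integrate over $z_j$ in a chart with $\theta_0\in T$. The antiderivative has negative degree, so only its value at $z_j=0$ remains.

(d) Continue the integration by parts in (a) down to $m_\theta=0$. There is no boundary term at $0$. If $|R|=1$, the term at infinity vanishes as before. If $|R|\ge2$, use a chart with $\theta_0\in R\setminus\{\theta\}$, in which $f$ has bounded support.

(e) In the first case take $m=(1,\dots,1)$ and $\operatorname{Re}s_\theta=\gamma/|S|$. In the second take $m=0$, using (d). In the logarithmic coordinates of a chart, and apart from the Gamma factors, (5) is the Fourier transform of an integrable function. Fourier uniqueness gives both claims. ∎

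Write $\widehat k_a^S$ for the transform of $k_a|_S$. For $s$ with $\sum_\theta s_\theta=1$ and $\operatorname{Re}s\in\Delta^\circ(S)$, let
$$H_S(s)=\int_{\{x_\theta>0\ \forall\theta\in S\}}\prod_{\theta\in S}x_\theta^{s_\theta}\,\lambda(dx).$$
This function is continuous. It is either identically zero or strictly positive on $\Delta^\circ(S)$.

**Lemma 4 (Factorization).** *Let $F_a(\mu)=\int k_a(\mu\circ x)\,\lambda(dx)$. On the domain of $H_S$,*
$$(-1)^{|S|}\int_{\Delta(S)}\partial_SF_a(\mu)\prod_{\theta\in S}\frac{\mu_\theta^{-s_\theta}}{\Gamma(1-s_\theta)}\,d\mu=H_S(s)\,\widehat k_a^S(s).$$

*Proof.* For $\mu$ in a compact subset of $\mathbb R^S_{++}$, each $\mu$-derivative of $k_a(\mu\circ x)$ is $O(|x_S|)$, by Lemma 2 and homogeneity. We may therefore differentiate under the integral.

A signal with a zero coordinate in $S$ contributes nothing to $\partial_SF_a$. Any other signal contributes $x_S^s\,\widehat k_a^S(s)$, by Lemma 3(b) with $m=(1,\dots,1)$. The same change of variables bounds the integral of absolute values by a constant times $x_S^{\operatorname{Re}s}\le1$. Fubini's theorem applies. ∎

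**Lemma 5 (Nonvanishing).** *Let $T$ be nontrivial and let $c$ be active on $T$. For all small $\varepsilon$, the transforms of $k_c|_T$ and of $(\partial_jk_c)|_T$, $j\notin T$, are not identically zero.*

*Proof.* The action $c$ is not optimal on all of $\Delta(T)$, so it ties somewhere with another optimal action $b$. By Lemma 1, choose $z^0\in\mathbb R^T_{++}$ with $a_u^*(z^0)=\{c,b\}$, and put $d=u_c-u_b$.

Consider the box in $\mathbb R^T_{++}$ whose $\theta$-side has endpoints $z^0_\theta+\eta/(nd_\theta)$ and $z^0_\theta-\eta/d_\theta$. Exactly one corner has $d\cdot z>0$, and all others have $d\cdot z<0$. Take $\eta$ small and then $\varepsilon$ small. Then $k_c(z)=|z|$ near the first corner and $k_c(z)=0$ near the others.

Both $k_c$ and $\partial_jk_c$ thus have nonzero alternating sums over the corners. Up to sign, each sum is the integral over the box of the mixed derivative $\partial_T$. Apply Lemma 3(e). ∎

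For $d\in\mathbb R^S$ with no zero entry, define
$$k_d(z)=\mathbb E\big[|w\circ z|\,\mathbf 1\{d\cdot(w\circ z)\ge0\}\big],\qquad \ell_d(s)=\sum_{\theta\in S}s_\theta/d_\theta .$$

**Lemma 6 (Half-spaces).** *Let $E=\{1,2\}\subseteq S$ and $d_1>0>d_2$.*

- (a) *If $S=E$, then $\widehat k_d$ and $\ell_d$ have the same unique zero in $\Delta^\circ(E)$.*
- (b) *Let $m\in\mathbb N^{S\setminus E}$ with $|m|\ge2$. On the line $s=(s_1,s_2,m)$, $\sum_\theta s_\theta=1$,*
$$\widehat k_d(s)=W_m(s_1)\,d_1^{s_1}|d_2|^{s_2}\Big(\prod_{j\notin E}d_j^{m_j}\Big)\ell_d(s),$$
*where $W_m\not\equiv0$ is entire and independent of $d$. In particular, $\widehat k_d\not\equiv0$ on this line.*

*Proof.* Let $v(z)=\mathbb E(d\cdot(w\circ z))_+$, which is smooth by Lemma 2. Differentiation gives $k_d=\sum_\theta(z_\theta/d_\theta)\partial_\theta v$. Hence $\widehat k_d=\ell_d\,\widehat v$.

(a) The function $v$ is convex, homogeneous of degree one, and nonlinear. So $\partial_1\partial_2v$ is nonpositive and not identically zero. By (5), $\widehat v<0$ on $\Delta^\circ(E)$.

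(b) Put $q=|m|$ and
$$h(z_1,z_2)=\partial_\eta^q\,\mathbb E(w_1z_1-w_2z_2+\eta)_+\big|_{\eta=0}.$$
Then $h\in\mathcal F_{1-q}(E)$ vanishes near both vertices, and
$$(\partial^mv)|_E=\Big(\prod_{j\notin E}d_j^{m_j}\,\mathbb E w_j^{m_j}\Big)\,h(d_1z_1,|d_2|z_2).$$
Parts (b) and (c) of Lemma 3 give the formula, with $W_m$ a nonzero multiple of $\widehat h$.

At $(z_1,z_2)=(y,1)$, the second $\eta$-derivative of the expectation is $\mathbb E[\beta((w_2-\eta)/y)/y]$. Therefore
$$\int_0^\infty h(y,1)\,\frac{dy}{y}=\partial_\eta^{q-2}\,\mathbb E\frac1{w_2-\eta}\Big|_{\eta=0}>0.$$
So $h\not\equiv0$, and $\widehat h\not\equiv0$ by Lemma 3(e). Finally, $\ell_d$ has slope $1/d_1-1/d_2>0$ in $s_1$ along the line. ∎

### A.2 Separating utility from information

**Proposition 3.** *Let $u$ and $u'$ be regular, with the same optimal action in each state. Suppose that for every nontrivial $S$ there are continuous positive functions $H_S,H'_S$ on $\Delta^\circ(S)$ such that*
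$$H_S\,\widehat k_a^S=H'_S\,\widehat k_a^{\prime S}\qquad\text{for all $a$ and all }\varepsilon.\tag{6}$$
*Then $a_u^*=a_{u'}^*$.*

*Proof.* Take $\varepsilon$ small enough for Lemma 5 to apply to both utilities, and let $D_a=k'_a-k_a$. Cross-multiplying (6) gives
$$\widehat k_a^S\,\widehat k_b^{\prime S}=\widehat k_b^S\,\widehat k_a^{\prime S},\qquad\text{equivalently}\qquad\widehat k_a^S\,\widehat D_b^S=\widehat k_b^S\,\widehat D_a^S.\tag{7}$$
By Lemma 3(a), these identities extend from $\Delta^\circ(S)$ to the whole complex hyperplane.

Say that the utilities *agree near $T$* if $a_u^*=a_{u'}^*$ on a neighborhood of $\Delta(T)$ in $\Delta(\Theta)$. This holds for trivial $T$. We prove it for all $T$.

**Step 1: Best responses agree on every edge.** Let $E=\{1,2\}$ be nontrivial, and let $a_0$ be optimal in state $1$. On this edge, $k_{a_0}=k_d$ and $k'_{a_0}=k_{d'}$ for vectors with $d_1,d'_1>0>d_2,d'_2$.

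By (6) and Lemma 6(a), $\ell_d$ and $\ell_{d'}$ have the same zero. So $d'$ is a positive multiple of $d$, and $D_{a_0}|_E=0$. Since $\widehat k^E_{a_0}\not\equiv0$, (7) gives $\widehat D_b^E\equiv0$ for all $b$. Each $D_b$ vanishes near the vertices, so Lemma 3(e) and (4) give the claim.

List the actions that are optimal along the edge as $a_0,\dots,a_J$, starting from $\delta_1$. By (R2), exactly two are optimal at each switching point. Put $d^i=u_{a_{i-1}}-u_{a_i}$, so that $d^i_1>0>d^i_2$. Define $d'^i$ likewise, rescaled by a positive number so that $d'^i_E=d^i_E$. Near $\Delta(E)$,
$$k_{a_0}+\dots+k_{a_{i-1}}=k_{d^i},\qquad k'_{a_0}+\dots+k'_{a_{i-1}}=k_{d'^i}.\tag{8}$$
By Lemma 3(c), the formula of Lemma 6(b) applies to these sums.

**Step 2: The utilities agree near every edge.** It suffices to prove $d'^i=d^i$ for all $i$. Fix a state outside $E$, call it $3$, and restrict everything to $S=\{1,2,3\}$. We must show that $\rho_i=d'^i_3/d^i_3$ equals $1$. There are three cases.

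*Case (a): $J\ge2$.* Take $l\ne i$. Apply (7) to the $i$th and $l$th sums in (8), on the line $s_3=m$ for an integer $m\ge2$. Cancelling common factors in Lemma 6(b) leaves
$$\rho_l^m\,\ell_{d^i}\ell_{d'^l}=\rho_i^m\,\ell_{d^l}\ell_{d'^i}.$$
The coefficients of $s_1^2$ give $\rho_l^m=\rho_i^m$. So the quadratic forms $\ell_{d^i}\ell_{d'^l}$ and $\ell_{d^l}\ell_{d'^i}$ agree on infinitely many parallel lines in the plane $\sum_\theta s_\theta=1$. Hence they agree on $\mathbb C^3$.

The forms $\ell_{d^i}$ and $\ell_{d^l}$ are not proportional, because the switching points differ. By unique factorization, $\ell_{d^i}$ is proportional to $\ell_{d'^i}$. Thus $\rho_i=1$.

*Case (b): $J=1$, and only $a_0,a_1$ are active on $S$ under $u$.* One of the edges $\{1,3\}$ and $\{2,3\}$ is nontrivial. By Step 1, its switching point is the same under both utilities. Thus $\rho_1=1$.

*Case (c): $J=1$, and a third action $c$ is active on $S$ under $u$.* Drop the index $i$. The action $c$ is not active on $E$ under either utility, so $k_c$ and $k'_c$ vanish near $\{z_3=0\}$. So do
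$$\phi=\sum_{\theta\in S}\frac{z_\theta}{d'_\theta}\partial_\theta k_c,\qquad\psi=\sum_{\theta\in S}\frac{z_\theta}{d_\theta}\partial_\theta k'_c .$$
Their transforms are $\ell_{d'}\widehat k^S_c$ and $\ell_d\widehat k_c^{\prime S}$. By Lemma 5, $\phi\not\equiv0$.

Multiply (7) for the pair $(a_0,c)$ by $\Gamma(-s_3)$. By Lemmas 3(d) and 6(b), on each line $s_3=m\ge2$ the entire functions $\Gamma(-s_3)\widehat\psi$ and $\rho^m\,\Gamma(-s_3)\widehat\phi$ coincide. Evaluate them at $s=(-i-1,-j-1,i+j+3)$, using the chart $z_3=1$. For all $i,j\in\mathbb N$,
$$\int_{\mathbb R_+^2}\psi(y,1)\,y_1^iy_2^j\,dy=\rho^{\,i+j+3}\int_{\mathbb R_+^2}\phi(y,1)\,y_1^iy_2^j\,dy .$$

Extend $\phi(\cdot,1)$ and $\psi(\cdot,1)$ by zero to $\mathbb R^2$. They have compact support, so their moments determine them. Hence $\psi(y,1)=\rho\,\phi(y/\rho,1)$ almost everywhere. If $\rho<0$, the two sides are supported in opposite quadrants, contradicting $\phi\not\equiv0$. So $\rho>0$ and $\psi(z)=\phi(z_1,z_2,\rho z_3)$.

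Lemma 3(b) now gives $\ell_d\widehat k_c^{\prime S}=\rho^{s_3}\ell_{d'}\widehat k^S_c$. Combine this with (6), and cancel $\widehat k_c^S$ on the dense set where it is nonzero. By continuity,
$$H_S\,\ell_d=\rho^{s_3}H'_S\,\ell_{d'}\qquad\text{on }\Delta^\circ(S).$$
Since $d$ has entries of both signs, $\ell_d$ vanishes on a segment in $\Delta^\circ(S)$. So does $\ell_{d'}$, by positivity of $H'_S$. The two forms are therefore proportional, and $\rho=1$.

**Step 3: Induction over faces.** Let $T$ be nontrivial with $|T|\ge3$, and suppose the utilities agree near every proper subset of $T$. Fix $m\in\mathbb N^{\Theta\setminus T}$ with $|m|\le1$, and put
$$g_a=((-\partial)^mD_a)|_T .$$
Each $g_a$ vanishes near the boundary of $\Delta(T)$. By parts (c) and (d) of Lemma 3, (7) with $S=\Theta$ becomes
$$\widehat k_a^\Theta(s_T,m)\,M_b(s_T)=\widehat k_b^\Theta(s_T,m)\,M_a(s_T),\tag{9}$$
where
$$M_a(s_T)=\int_{\Delta(T)}g_a(p)\prod_{\theta\in T}p_\theta^{-s_\theta-1}\,dp$$
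is entire. We claim that $g_c\equiv0$ for some action $c$ active on $T$.

*Case (a): some action $c$ is active on $T$ under one of the utilities, but not on some nontrivial edge $E=\{1,2\}\subset T$.* By symmetry, let that utility be $u$. Let $a_0$ be optimal in state $1$. Set each $s_\theta$, $\theta\in T\setminus E$, equal to an integer at least $2$.

On the resulting line, $\widehat k_c^\Theta=0$ by Lemma 3(c), since $k_c$ vanishes near $\Delta(E)$. On the same line, $\widehat k^\Theta_{a_0}\not\equiv0$ by (8) and Lemma 6(b). So (9) forces $M_c=0$ on the line. In the chart $z_1=1$, this yields
$$\int g_c(1,y)\prod_{\theta\in T\setminus\{1\}}y_\theta^{-l_\theta-1}\,dy=0\qquad\text{for all integers }l_\theta\ge2.$$
The support of $g_c(1,\cdot)$ is a compact subset of the open orthant. Polynomials in the variables $1/y_\theta$ are dense in the continuous functions on it. Hence $g_c\equiv0$.

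*Case (b): every action active on $T$, under either utility, is active on every nontrivial edge of $T$.* Fix one such edge $E=\{1,2\}$, with actions $a_0,\dots,a_J$. The two states of any nontrivial edge rank these actions in opposite orders. Each $\theta\in T$ forms a nontrivial edge with $1$ or with $2$. So $T$ splits into states $T_+$ that rank $a_0\succ\dots\succ a_J$ and states $T_-$ that rank them in reverse. On every edge from $T_+$ to $T_-$, the first switch is from $a_0$ to $a_1$.

The vertices of $P=\{p\in\Delta(T):d^1\cdot p\ge0\}$ are these switching points and the beliefs $\delta_\theta$, $\theta\in T_+$. At each vertex, $a_0$ is strictly better than every action outside $\{a_0,a_1\}$. By linearity and continuity, the same holds on a neighborhood of $P$. Therefore, near $\Delta(T)$, the action $a_0$ is optimal exactly when $d^1\cdot p\ge0$. The same argument applies to $u'$, and $d'^1=d^1$ by Step 2. So the claim holds with $c=a_0$.

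In either case $M_c\equiv0$, while $\widehat k_c^\Theta(\cdot,m)\not\equiv0$ by Lemma 5. Equation (9) gives $M_a\equiv0$, and hence $g_a\equiv0$, for every $a$. With $m=0$, (4) shows that best responses agree on $\Delta(T)$.

It remains to extend this to a neighborhood. Let $a$ and $b$ be distinct actions that are both optimal at some point of $\Delta(T)$. By Lemma 1, choose $z^0\in\mathbb R^T_{++}$ at which only they are optimal. Put $d=u_a-u_b$ and $d'=u'_a-u'_b$. Agreement on $\Delta(T)$ lets us rescale $d'$ positively so that $d'_T=d_T$.

For small $\varepsilon$, $k_a=k_d$ and $k'_a=k_{d'}$ near $z^0$. For $j\notin T$,
$$\partial_jk_d(z^0)=\Pr\{d\cdot(w\circ z^0)\ge0\}+d_j\kappa,$$
where
$$\kappa=\partial_\eta\,\mathbb E\big[|w\circ z^0|\,\mathbf 1\{d\cdot(w\circ z^0)+\eta\ge0\}\big]\Big|_{\eta=0}.$$
We have $\kappa>0$, because $d\cdot z^0=0$ and $\beta(1)>0$. Both $\kappa$ and the probability depend on $d$ only through $d_T$. Since $(\partial_jD_a)|_T=0$, it follows that $d'_j=d_j$.

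Thus any two actions that are jointly optimal somewhere on $\Delta(T)$ are ranked alike by $u$ and $u'$ at every belief. Near each $p\in\Delta(T)$, only actions optimal at $p$ can be optimal. So the utilities agree near $T$, which completes the induction. ∎

### A.3 Proof of Theorem 1

**Ties.** Let $N_a(\mu)$ be the right side of (1). Call $\mu$ *tie-free* if, for $\lambda$-almost every $x$, either $\mu\circ x=0$ or $a_u^*(\mu\circ x)$ is a singleton. Fix $S$ and a signal with $x_S\ne0$. By (R1), the vectors $\mu\in\mathbb R^S_{++}$ that produce a tie lie in finitely many hyperplanes. By Fubini's theorem, almost every $\mu\in\mathbb R^S_{++}$ is tie-free.

**Necessity.** Suppose both pairs rationalize the data. If priors in $\mathcal M$ converge to a tie-free $\mu$, their frequencies of $a$ converge to $N_a(\mu)$ by dominated convergence. Hence $N_a=N'_a$ almost everywhere on each $\mathbb R^S_{++}$. Singletons $S$ give condition 1.

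It also follows that $F_a(\mu)=\mathbb E\,N_a(w\circ\mu)$ equals $F'_a(\mu)$ for every $\mu$. By Lemma 4, the identity in (6) holds on the whole domain of $H_S$, for every $S$ with $|S|\ge2$.

Let $S$ be nontrivial. By Lemma 5, applied to both utilities, $H_S\equiv0$ if and only if $H'_S\equiv0$. If neither is zero, the corresponding functions for all subsets of $S$ are positive at real arguments. Proposition 3, with $S$ in place of $\Theta$, gives $a_u^*=a_{u'}^*$ on $\Delta(S)$. For trivial $S$, the same conclusion follows from condition 1. This proves condition 3.

For nontrivial $S$ with $H_S\not\equiv0$, we now have $\widehat k_a^S=\widehat k_a^{\prime S}$. For an active action, the zeros of this function are nowhere dense. So $H_S=H'_S$ for every nontrivial $S$.

Supersets of nontrivial sets are nontrivial. Proceed by downward induction on $S$, assuming $\lambda=\lambda'$ on $\Delta^\circ(S')$ for all $S'\supsetneq S$. Subtracting these contributions from $H_S=H'_S$ leaves
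$$\int_{\Delta^\circ(S)}x_S^s\,d\lambda=\int_{\Delta^\circ(S)}x_S^s\,d\lambda'.$$
Fix $\operatorname{Re}s$. The two sides are the Fourier transforms of the finite measures $x_S^{\operatorname{Re}s}\lambda$ and $x_S^{\operatorname{Re}s}\lambda'$ in the coordinates $\log(x_\theta/x_{\theta_0})$. Hence $\lambda=\lambda'$ on $\Delta^\circ(S)$. This proves condition 2.

**Sufficiency.** Let $I$ be the set of inconclusive signals. A conclusive signal that arises in state $\theta$ leads to the action optimal in $\theta$. Every generated joint distribution therefore has the form
$$\pi(a,\theta)=\mu_\theta\int_Ix_\theta\,\alpha(a|x)\,d\lambda+\mu_\theta\Big(1-\int_Ix_\theta\,d\lambda\Big)\mathbf 1\{a\in a_u^*(\delta_\theta)\}.$$
By condition 3, the utilities have the same best responses after $\lambda$-almost every signal. By conditions 1 and 2, this expression is the same for both pairs. So they generate the same joint distributions, and rationalize the same data. At a tie-free prior the joint distribution is unique. ∎

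### A.4 Proof of Proposition 1

Let $o=\mu/(1-\mu)$, $\tau=t/(1-t)$, and $c(x)=\tau x_0/x_1\in[0,\infty]$. For almost every $\mu$,
$$\frac{\nu(\mu)-\mu}{1-\mu}=\int\big[x_0\mathbf 1\{o>c\}-o\,x_1\mathbf 1\{o<c\}\big]\,d\lambda .$$
Also, $\mu^{r-2}(1-\mu)^{-r}d\mu=o^{r-2}do$. Fully revealing signals contribute nothing to $\Phi$. Any other signal contributes
$$\frac{x_0c^{r-1}}{1-r}-\frac{x_1c^r}{r}=x_1^{1-r}x_0^r\Big(\frac{\tau^{r-1}}{1-r}-\frac{\tau^r}{r}\Big).$$
Both terms are $\lambda$-integrable, which gives absolute convergence. Simplifying yields (2).

For (3), a signal with $c<o$ contributes to the integral the amount
$$\int_c^o(\xi x_1+x_0)\,\xi^{t-2}\,d\xi=\frac{o^{t-1}\big((1-t)\,o\,x_1-t\,x_0\big)}{t(1-t)},$$
and other signals contribute zero. The second term of (3) therefore equals
$$\int\big((1-t)\mu x_1-t(1-\mu)x_0\big)_+\,d\lambda=(1-t)\,\pi(\mathrm{act},1)-t\,\pi(\mathrm{act},0).$$
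The right side is $\pi(\mathrm{act},1)-t\,\nu(\mu)$. ∎

### A.5 Proof of Proposition 2

Let $\sigma_\theta(\mu)\in(0,1)$ be the probability of acting in state $\theta$. These functions are smooth, with positive derivatives $\dot\sigma_\theta$. Indifference at the marginal signal gives $(1-t)\mu\dot\sigma_1=t(1-\mu)\dot\sigma_0$. Differentiating $\nu=\mu\sigma_1+(1-\mu)\sigma_0$ then yields
$$\mu\dot\sigma_1=t(\dot\nu-\sigma_1+\sigma_0),\qquad(1-\mu)\dot\sigma_0=(1-t)(\dot\nu-\sigma_1+\sigma_0).$$

Replace $t$ by $t'$ and solve this linear system with the same initial values at $\mu_L$. Adding the equations shows that the solution $\tilde\sigma$ satisfies $\mu\tilde\sigma_1+(1-\mu)\tilde\sigma_0=\nu$. For $t'$ near $t$, it stays in $(0,1)^2$ and has positive derivatives on $[\mu_L,\mu_R]$.

Define an experiment as follows. In state $\theta$, send "act" with probability $\tilde\sigma_\theta(\mu_L)$ and "abstain" with probability $1-\tilde\sigma_\theta(\mu_R)$. Otherwise send $y\in[\mu_L,\mu_R]$, with density $\dot{\tilde\sigma}_\theta(y)$.

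When $t'=t$, following either recommendation is strictly optimal at all priors in the interval. By continuity, this remains true for $t'$ near $t$. Signal $y$ yields posterior $t'$ at prior $y$, so the agent acts after it exactly when $\mu\ge y$. Her state-dependent choice is $\tilde\sigma(\mu)$, which reproduces $\nu$. ∎

### A.6 Proof of Corollary 2

The set of experiments is weakly compact. Let $(u',\lambda')$ be any limit point of $(u^j,\lambda^j)$, and fix $\mu\in\mathcal M$. Along a further subsequence, the measures $\alpha^j(a|x)\lambda^j(dx)$ used at $\mu$ converge on $A\times\Delta(\Theta)$. The limit has signal marginal $\lambda'$ and reproduces $\nu(\cdot|\mu)$.

The regret $\max_b u_b^j\cdot(\mu\circ x)-u_a^j\cdot(\mu\circ x)$ has integral zero for each $j$. It is continuous and converges uniformly. So the limiting decision rule is optimal for $u'$.

Thus $(u',\lambda')$ is a regular rationalization of the data. Corollary 1 gives $\lambda'=\lambda$ and $a^*_{u'}=a^*_u$. Since this holds for every limit point, the result follows. ∎
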